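# VOTING WITH EARLY PREDICTORS: A PROOF BY ONE PRODUCT

Claude

*Autonomous unpublished manuscript*

## Abstract

An *Early Predictor* uses very few labeled examples to guess the label of almost every instance slightly better than chance. Fine, Gilad-Bachrach, Shamir and Tishby [3] proved that the majority vote of independent early predictors is a strong learner. Their proof uses an auxiliary validation set, two Chernoff bounds and the large margin theorem. We obtain the theorem by computing the mean of a single product. The proof is a few lines long and uses neither a tail bound for sums nor uniform convergence. It gives an explicit committee size with no dependence on the VC dimension. We also derive the consequences for classification noise and for linear separators.

## 1 Introduction

Learning a class of VC dimension $d$ generally takes a number of examples at least proportional to $d$. Fine et al. [3] asked what follows if, under a fixed distribution, $O(\log d)$ examples already give a small advantage $\alpha$ at almost every instance. Their main theorem says that a vote of $O(\alpha^{-2}\log\frac{d}{\epsilon\delta\alpha^2})$ such predictors has error at most $\epsilon$ with confidence $1-\delta$. In this bound $d$ is the VC dimension of the class of predictors.

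Their proof, the only one we know of in the literature, draws a validation set for the purpose of the analysis. One Chernoff bound shows that the predictor has an advantage at most points of this set. A second one, with a union bound, shows that the committee has a large margin at those points. The margin theorem of Schapire et al. [9], which rests on VC theory, then returns from the validation set to the distribution.

A shorter proof can be assembled from standard parts. In the sampling step of [9] (see [6] for a recent account), Hoeffding's inequality is applied to a random committee at each instance, and the result is averaged over instances. Following this step by Markov's inequality proves the theorem and already removes $d$. Hoeffding's inequality can also be replaced by the count of vote patterns used to amplify randomized algorithms [11]. Either way the argument has two stages: a binomial tail bound is established, and it is then converted into a statement about the error of the committee.

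The proof given here has one stage. We assign to each instance a product with one linear factor per voter. Independence gives the mean of the product exactly, and pairing right votes with wrong ones shows that it is large wherever the majority errs. Comparing these two facts gives the theorem.

The device itself is classical. Bounding a total multiplicative weight from both sides is the method of Littlestone and Warmuth [7] and of Freund and Schapire's analysis of AdaBoost [4]. Up to scaling, our product is also the exponential in Chernoff's method [2]. In boosting, the algorithm must train each voter against the current weights. Here the weights are needed only in the proof, because an advantage at every point of a set survives any reweighting of that set. Our contribution is this direct derivation, and we claim no new probability inequality.

### 1.1 Summary of Results

Fix a distribution $\mathcal D$ on an instance space $X$, the label set $Y=\{-1,+1\}$, and a target $c:X\to Y$ from a class $\mathcal C$. A *sample* $S$ consists of $k$ independent instances drawn from $\mathcal D$ and labeled by $c$. All functions are assumed measurable. The *advantage* of a predictor $\hat P:(X\times Y)^k\times X\to Y$ at $x$ is

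$$a(x)=E_S[c(x)\hat P(S,x)]=\Pr_S[\hat P(S,x)=c(x)]-\Pr_S[\hat P(S,x)\ne c(x)].$$

If $\hat P$ is randomized, its coins are regarded as part of $S$. The next two definitions are those of [3] for binary labels, which is the setting of their theorem.

**Definition 1** *$\hat P$ is an* Early Predictor *if $k=O(\log VC(\mathcal C))$ and, for every $\delta\in(0,1)$,*

$$\Pr_x[a(x)\le\alpha_\delta]<\delta, \tag{1}$$

*where $\alpha_\delta>0$ is the reciprocal of a polynomial in $1/\delta$ and the size parameters of the problem.*

**Definition 2** *A* committee *$Q=(Q_1,\dots,Q_N)$ is a sequence of $N$ independent samples. Its* majority hypothesis *is*

$$h_Q(x)=\operatorname{sign}\sum_{i=1}^N\hat P(Q_i,x),$$

*and $\operatorname{err}(h_Q)=\Pr_x[h_Q(x)\ne c(x)]$. Ties may be broken arbitrarily or counted as errors.*

**Theorem 1** *Let $\hat P$ be an early predictor, let $\epsilon,\delta\in(0,1)$ and put $\alpha=\alpha_{\epsilon/4}$. For every $N\ge1$,*

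$$\Pr_Q[\operatorname{err}(h_Q)>\epsilon]\le\frac{4}{3\epsilon}\,(1-\alpha^2)^{N/2}. \tag{2}$$

*In particular, this probability is less than $\delta$ whenever*

$$N\ge N^*=\frac{2}{\alpha^2}\ln\frac{4}{3\epsilon\delta}. \tag{3}$$

This contains Theorem 1 of [3], with the same algorithm and the same assumption on $\hat P$. The factor $d/\alpha^2$ inside the logarithm is gone, and the predictors need not have finite VC dimension.

Under random classification noise [1], each label is flipped independently with probability $\eta<\frac12$. The noise is *persistent* if an instance that reappears keeps its first label. In that case we assume that two independent instances are almost surely distinct, so that the flips remain independent. Some assumption of this kind is necessary, since a persistent flip cannot be detected when $\mathcal D$ is a point mass.

**Corollary 1** *Under noise of known rate $\eta<\frac12$, the vote of the modified predictors (6) below has error greater than $\epsilon$ with probability less than $\delta$ whenever $N\ge(1-2\eta)^{-2k}N^*$. If $k=1$ and reversing the label reverses the prediction, the same holds for the unmodified vote.*

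The example studied in [3] is the class of homogeneous linear separators $c(x)=\operatorname{sign}(v\cdot x)$, under the uniform distribution on the unit ball of $\mathbb R^n$, $n\ge2$. The predictor is

$$\hat P(\langle z,l\rangle,x)=l\cdot\operatorname{sign}(z\cdot x). \tag{4}$$

For completeness we reprove their Theorem 2, with an explicit constant.

**Theorem 2** *The function (4) is an early predictor with $\alpha_\delta=\delta/\sqrt{2n}$.*

## 2 Early Predictors

Give every instance weight 1. Each right vote multiplies its weight by $1-\alpha$, and each wrong vote multiplies it by $1+\alpha$. A committee with large error must retain much more weight than an average committee, so such committees are rare.

**Proof: of Theorem 1**

Let $G=\{x:a(x)>\alpha\}$. By (1), the complement of $G$ has probability less than $\epsilon/4$. In particular $G$ is nonempty, so $\alpha<1$. Define

$$w_Q(x)=\prod_{i=1}^N\bigl(1-\alpha\,c(x)\hat P(Q_i,x)\bigr)>0 .$$

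The factors are independent, so $E_Q[w_Q(x)]=(1-\alpha\,a(x))^N$.

If $h_Q$ errs at $x$, pair each right vote with a different wrong vote. There are at most $N/2$ pairs, each contributes $1-\alpha^2$, and the remaining factors exceed 1. Hence $w_Q(x)\ge(1-\alpha^2)^{N/2}$. If $\operatorname{err}(h_Q)>\epsilon$, this holds on a subset of $G$ of probability at least $3\epsilon/4$. Therefore

$$\Pr_Q[\operatorname{err}(h_Q)>\epsilon]\cdot\frac{3\epsilon}{4}(1-\alpha^2)^{N/2}\;\le\;E_Q\int_G w_Q\,d\mathcal D\;=\;\int_G(1-\alpha\,a)^N d\mathcal D\;\le\;(1-\alpha^2)^N. \tag{5}$$

This is (2). Since $1-\alpha^2<e^{-\alpha^2}$, the right side of (2) is less than $\delta$ for $N\ge N^*$. □

To recover the bound in the form given in [3], let $d\ge1$ and $L=\ln\frac{d}{\epsilon\delta\alpha^2}$. Then $N\ge4L/\alpha^2$ always suffices. Indeed, if $\epsilon\delta\alpha^2\le\frac34$, then both $\ln\frac43$ and $\ln\frac1{\epsilon\delta}$ are at most $L$, so $N^*\le4L/\alpha^2$. Otherwise $\alpha^2$ and $\epsilon\delta$ both exceed $\frac34$, and the right side of (2) is below $\frac{2}{3\epsilon}<\delta$ for every $N\ge1$.

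## 3 Noise Tolerance

The proof above used only (1) and the fact that the $Q_i$ are independent and identically distributed. It therefore applies to noisy samples as soon as we know their advantage.

For $k=1$ and a symmetric predictor, this advantage is computed in [3]. For larger $k$, that paper sketches an argument for the unmodified vote. We treat a modified vote instead, obtained by the standard inversion of the noise (cf. Kearns [5] and Natarajan et al. [8]).

For $e\in\{0,1\}^k$, let $S\oplus e$ be the sample $S$ with its $j$-th label reversed whenever $e_j=1$. Each committee member draws and stores its own $e$, whose bits are independent and equal to 1 with probability $\eta$. It then votes

$$\hat P_\eta(S,x)=(-1)^{e_1+\dots+e_k}\,\hat P(S\oplus e,x). \tag{6}$$

**Proof: of Corollary 1**

Let $S$ be the clean sample and let $r\in\{0,1\}^k$ record the flips made by the noise. For each $j$,

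$$E\bigl[(-1)^{e_j}\mathbf 1\{e_j=r_j\}\bigr]=(1-\eta)^2-\eta^2=1-2\eta,$$

$$E\bigl[(-1)^{e_j}\mathbf 1\{e_j\ne r_j\}\bigr]=(1-\eta)\eta-\eta(1-\eta)=0 .$$

Split the expected vote according to the value of $r\oplus e$. The coordinates are independent, so every term with $r\oplus e\ne0$ vanishes, and

$$E_{r,e}\bigl[\hat P_\eta(S\oplus r,x)\bigr]=(1-2\eta)^k\,\hat P(S,x).$$

The advantage at $x$ is thus $(1-2\eta)^k a(x)$, and Theorem 1 applies with $(1-2\eta)^k\alpha$ in place of $\alpha$. If $k=1$ and reversing the label reverses the prediction, then $\hat P_\eta=\hat P$. □

For fixed $\eta<\frac12$ and $k=O(\log VC(\mathcal C))$, the factor $(1-2\eta)^{-2k}$ is polynomial in $VC(\mathcal C)$.

## 4 Applications for linear separators

The geometric argument in this section follows [3].

**Proof: of Theorem 2**

Let $\theta$ be the angle between $x$ and $v$. The projection of $z$ on a plane containing $x$ and $v$ has a uniformly distributed direction. Hence the signs of $z\cdot x$ and $z\cdot v$ differ with probability $\theta/\pi$. Since $c(x)=\operatorname{sign}(\frac\pi2-\theta)$, we get $a(x)=|1-2\theta/\pi|$. So $a(x)\le\alpha$ confines $\theta$ to an interval of length $\pi\alpha$.

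For random $x$, the angle $\theta$ has density $\sin^{n-2}\theta/I_{n-2}$ on $[0,\pi]$, where $I_m=\int_0^\pi\sin^m t\,dt$. Wallis's identity $I_mI_{m+1}=\frac{2\pi}{m+1}$ and the inequality $I_m\ge I_{m+1}$ give $I_{n-2}\ge\sqrt{2\pi/(n-1)}$. Therefore

$$\Pr_x[a(x)\le\alpha]\le\pi\alpha\sqrt{\frac{n-1}{2\pi}}<\alpha\sqrt{2n}.$$

Taking $\alpha=\delta/\sqrt{2n}$ gives (1). □

Reversing $l$ reverses the prediction (4). By Corollary 1, the unmodified vote learns this class from any number

$$N\ge\frac{64\,n}{\epsilon^2(1-2\eta)^2}\ln\frac{4}{3\epsilon\delta}$$

of noisy examples. This is linear in $n$, whereas the bound of [3] carries an additional factor $\log n$. Servedio [10] gave a related simple noise tolerant algorithm for the same class.

## 5 Conclusions and Further Research

The theorem of [3] reduces to the single comparison (5). The margin theorem controls all voting classifiers at once, which is needed when a classifier is fitted to the sample on which its margins are measured. A committee of early predictors is drawn independently of the point where it is tested, and an average over committees is enough.

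Our treatment of noise for $k>1$ uses the value of $\eta$ in the vote. It would be useful to characterize the early predictors whose unmodified vote tolerates every noise rate below $\frac12$.
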